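# Efficient, Pareto improving processes can divide the gains from trade in almost any way

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yun gave two dual programs that select an efficient, Pareto improving direction of exchange, one from share ratios and the other from Nash exponents. We follow each program, with constant weights, to a Pareto optimum. Prescribe two continuous maps from weights to divisions of the total gain from trade, subject only to their agreeing at equal weights. We construct one smooth, convex economy with $n$ traders and $n+1$ goods in which the two programs realize the two maps, to any given accuracy on any given compact set of positive weights. Thus a larger share at every instant can leave a trader with almost nothing, and the duality does not extend from directions to outcomes. A corresponding statement holds for the MDP exchange process with a common speed of adjustment. For two traders, the number of goods is minimal and the condition at equal weights is necessary.

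keywords: Pareto improvement, exchange process, neutrality, Sonnenschein–Mantel–Debreu theorem
JEL Classification: C61, C78, D51

## 1 Introduction

Consider $n$ traders who agree to exchange goods a little at a time. They want each step to be efficient, and they settle in advance how its benefit is to be divided. A trader who holds out for ninety percent of every step presumably expects a large part of the eventual gain. At the least, he expects to end up better off than he would with ten percent. We show that neither expectation follows from the usual assumptions on preferences.

We use the framework of Yun [17]. Let $V_i\in R^l$ be the gradient of trader $i$'s utility, normalized to unit length as in Section 3.1 of [17]. Put $v_i=(0,\cdots,V_i,\cdots,0)\in R^{nl}$. The feasible directions form the subspace $K=\{d\,|\,\sum_i d_i=0\}$, with orthogonal projection $\pi_K$. Write $\Delta$ for the unit simplex in $R^n$, $\Delta^\circ$ for its relative interior, and $\bar s=(\frac1n,\cdots,\frac1n)$. Given weights $s\in\Delta^\circ$, a direction can be chosen in two ways.

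**Program 1.** Minimize $\left|\pi_K\sum_i\lambda_iv_i/s_i\right|$ over $\lambda\in\Delta$, and move along the shortest vector.

**Program 2.** Maximize $\prod_i(v_i\cdot d)^{s_i}$ over $d\in K$ with $|d|\le1$ and $v_i\cdot d\ge0$, all $i$.

Away from Pareto optima, both directions are Pareto improving. Both are also *efficient*: no feasible direction of the same length is better for everyone. The *share ratios* of a direction $d$ are the numbers $V_i\cdot d_i/\sum_jV_j\cdot d_j$. Yun's duality theorem translates share ratios for Program 1 into exponents for Program 2 that give the same direction, and conversely.

Let *process $k$* start at the endowment and follow Program $k$, with $s$ held constant. Its *outcome map* sends $s$ to the final division of the gains from trade.

Our main result, Theorem 6, concerns any two continuous maps $F^1,F^2:\Delta\to\Delta$ with $F^1(\bar s)=F^2(\bar s)$. Given a compact subset of $\Delta^\circ$, there is a single economy with $n+1$ goods whose two outcome maps are as close as we like to $F^1$ and $F^2$ on that set. The result does not come from a choice of utility scales. In our economy one price vector supports every individually rational Pareto optimum, and gains are equivalent variations at those prices.

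For an illustration, take two traders and three goods, with $F^1(s)=(s_2,s_1)$ and $F^2(s)=s$. Under process 1, a trader who receives 99 percent of the gain at every instant ends with less than 2 percent of the total. With 1 percent at every instant he ends with more than 98 percent. Under process 2, in the same economy, he ends with approximately his weight. Yet the instantaneous share ratios of the two processes can be made as close as we like, at all allocations.

The closest earlier work is on the neutrality of planning procedures. For the MDP procedure [6], [11] with public goods, Champsaur [1] showed that every individually rational Pareto optimum is reached with some constant shares. Cornet [2] extended this to a general class of procedures. Schecter [15] studied the accessibility of optima by improving trade curves in exchange economies. These results describe which optima can be reached. Ours describes how the optimum reached can depend on the weights.

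The form of Theorem 6 is borrowed from the theorems of Sonnenschein [16], Mantel [12] and Debreu [4] on excess demand, although the proof is different. Kalai [8] showed that proportional division of fixed cardinal utilities is unaffected by bargaining in steps. Here gains are measured in goods at the current allocation, so income effects matter. D'Aspremont and Tulkens [3] treat exchange as a gradient process. The two programs also appear in multicriteria optimization, as steepest descent [5], [7], [13] and as Nash gradient aggregation [14], [18]. We know of no earlier theorem that realizes prescribed outcome maps for any of these exchange processes.

The construction works as follows. For a long time, all weights lead to practically the same trades in $n$ of the goods, and to the same progress through the indifference surfaces. The weights affect only a bounded offset in each trader's bundle. This offset slightly changes his valuation of the last good, so he slowly accumulates or sells it at a rate that we can prescribe. Near the end the last good becomes valuable to everyone, and its distribution decides the division of the gains. The two programs can be told apart because the duality between them varies with the allocation.

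Section 2 proves the theorem. Section 3 draws its consequences, treats the MDP process, and shows that the hypotheses are sharp for two traders.

### 1.1 Mathematical Preliminaries

Trader $i$ has an endowment $\omega_i$ and a utility function $U_i$ on $R^l_+$. A feasible allocation is *individually rational* if $U_i(x_i)\ge U_i(\omega_i)$, all $i$. We call an economy *smooth* if:

- each $U_i$ is $C^\infty$, with $DU_i\gg0$;
- $D^2U_i$ is negative definite on the hyperplane orthogonal to $DU_i$;
- every individually rational allocation is strictly positive.

In such an economy, a strictly positive allocation is Pareto optimal exactly when the $V_i$ coincide.

Consider a smooth field of feasible directions that vanishes where the $V_i$ coincide and raises every utility elsewhere. Its path from the endowment stays in the compact set of individually rational allocations, and utilities converge along it. Utilities are therefore constant on the limit set. That set is invariant, so it consists of Pareto optima. By strict quasi-concavity, two optima with the same utilities coincide. Hence *the path converges to a Pareto optimum*. The processes below will be represented by such fields. The choice of speed does not affect the curve traced.

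We use the following parts of Lemma 2 of [17], which apply when a Pareto improvement exists.

- If $\lambda\in\Delta$ and $v=\pi_K\sum_i\lambda_iv_i/s_i$ satisfies $v_i\cdot v/s_i=v\cdot v$ for all $i$, then $\lambda$ solves Program 1.
- If a unit vector $d$ satisfies $v_i\cdot d>0$ for all $i$ and $d=\pi_K\sum_is_iv_i/(v_i\cdot d)$, then $d$ solves Program 2.

Each program selects a unique direction [17].

We also need a smooth version of the minimum. Given $\eta>0$, take a smooth, even, convex function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge\eta$, and put
$$M(\alpha,\beta)=\tfrac12\big(\alpha+\beta-\vartheta(\alpha-\beta)\big).$$
Then $M$ is concave, and its partial derivatives $M_1,M_2$ are non-negative and sum to one. Also $M\le\min(\alpha,\beta)$, with equality when $|\alpha-\beta|\ge\eta$. In particular, if $\beta\ge\eta$, then $M(\alpha,\beta)=0$ exactly when $\alpha=0$, and there $M_2=0$.

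The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Main Results

We first check that, in an exchange economy, process 1 generates exactly the share ratios $s$. In the terms of [17], Condition F always holds.

**Lemma 1** *Let $V_1,\cdots,V_n$ be non-negative unit vectors, not all equal. Suppose that $\mu\gg0$ and that*
$$d_i=\mu_iV_i-\frac1n\sum_j\mu_jV_j \tag{1}$$
*satisfies $V_i\cdot d_i>0$, all $i$. Then $d$ is the direction of Program 1 with weights proportional to $(V_i\cdot d_i)_i$. It is also the direction of Program 2 with weights proportional to $(\mu_iV_i\cdot d_i)_i$. Every $s\in\Delta^\circ$ is the vector of share ratios of such a $d$.*

**Proof.** We have $d=\pi_K\sum_i\mu_iv_i$, so $|d|^2=\sum_i\mu_iV_i\cdot d_i$. The first condition quoted above holds with $\lambda_i$ proportional to $\mu_is_i$. The second holds for $d/|d|$ with exponents $\mu_iV_i\cdot d_i/|d|^2$.

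For the last claim, the matrix $A=(V_i\cdot V_j/n)$ is non-negative and has all row sums below one. Hence $\mu=\sum_{j\ge0}A^js$ is strictly positive and solves $\mu-A\mu=s$. This equation says that $V_i\cdot d_i=s_i$. ■

From now on $l=n+1$. Choose an orthonormal basis of $R^l$ whose last vector is $(1,\cdots,1)/\sqrt l$. For a small $\theta>0$, write a net trade in this basis as
$$x_i-\omega_i=(q_i,\theta m_i),\qquad q_i=(y_i,z_i)\in R^{n-1}\times R .$$
The *slope* of a function of $(q,m)$ is its gradient in $q$ divided by its derivative in $m$. A utility with slope $p_i$ has
$$V_i=(\theta p_i,1)/\rho_i,\qquad \rho_i=\sqrt{1+\theta^2|p_i|^2}.$$
If slopes are bounded and $\theta$ is small, $V_i$ is strictly positive in the original goods.

Given slopes $p$ and weights $s$, consider the following system in the unknowns $(\dot m,w)\in R^n\times R$:
$$\begin{gathered}\nu_i=1+\theta^2\dot m_i,\qquad \dot q_i=\nu_ip_i-\frac1n\sum_j\nu_jp_j,\qquad\sum_i\dot m_i=0,\\ g_i\equiv p_i\cdot\dot q_i+\dot m_i=\begin{cases}ws_i\rho_i&(k=1),\\ ws_i/\nu_i&(k=2).\end{cases}\end{gathered}\tag{2}$$
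At $\theta=0$ both cases reduce to
$$\dot q_i=p_i-\frac1n\sum_jp_j,\qquad g_i=s_iw,\qquad w=|\dot q|^2. \tag{3}$$

**Lemma 2** *Fix $P>0$. For small $\theta\ge0$, all $s\in\Delta$ and all $|p_i|\le P$, system (2) has a solution that is smooth in $(\theta,s,p)$. It is the only solution within a fixed distance of the solution of (3). It vanishes when the slopes are equal, and it satisfies*
$$\tfrac12\le\nu_i\le2,\qquad g_i\ge s_i|\dot q|^2/8. \tag{4}$$
*If $\theta>0$, $s\in\Delta^\circ$ and the slopes are not all equal, then $(\dot q_i,\theta\dot m_i)_i$ is the direction of Program $k$. For $k=2$, its share ratios tend to $s$ as $\theta\to0$, uniformly in $s$ and $p$.*

**Proof.** At $\theta=0$ the system is linear in $(\dot m,w)$, and it is nonsingular because $\sum_is_i=1$. The implicit function theorem and compactness give the smooth solution and its local uniqueness. With equal slopes, $(\dot m,w)=0$ is that solution. As $\theta\to0$, $\nu_i$ and $\rho_i$ tend to one uniformly, so we may assume that they lie in $[\frac12,2]$.

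Summing over traders gives
$$\sum_i\nu_ig_i=|\dot q|^2+\theta^2|\dot m|^2.$$
Thus $w\ge|\dot q|^2/4$, which gives (4). The right side is positive unless the slopes are equal, and then so is $w$.

For $\theta>0$, the vector $d_i=(\dot q_i,\theta\dot m_i)$ has the form (1) with $\mu_i=\nu_i\rho_i/\theta$. Moreover $V_i\cdot d_i=\theta g_i/\rho_i$ and $\mu_iV_i\cdot d_i=\nu_ig_i$. Lemma 1 now identifies the direction. For $k=2$, the share ratios are proportional to $s_i/(\nu_i\rho_i)$. ■

### 2.1 Stationary economies

Fix $0<\sigma<\frac1{3n}$ and put
$$S=\{s\in\Delta\,|\,s_i\ge3\sigma,\text{ all }i\},\qquad S'=\{\lambda\in\Delta\,|\,\lambda_i\ge2\sigma,\text{ all }i\},\qquad P=6n/\sigma^2 .$$
Let $a_1,\cdots,a_n\in R^{n-1}$ be the vertices of a regular simplex, with
$$\sum_ia_i=0,\qquad |a_i|^2=\frac1n,\qquad a_i\cdot a_j=-\frac1{n(n-1)}\quad(i\ne j).$$
Then $a=(a_1,\cdots,a_n)$ is a unit vector. Let $\Pi_i$ be the projection of $R^{n-1}$ on the hyperplane orthogonal to $a_i$. We call $\phi_i=(\Pi_iy_i,m_i)$ the *offset* of trader $i$.

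Take a smooth function $G$ with $G''<0$ whose derivative maps $R$ onto $(\sigma,1)$. For $b\in[0,1]$, the *stationary economy* $b$ ignores the good $z$ and has the utilities
$$e_i(y_i,m_i;b)=n\,a_i\cdot y_i+G(m_i+b)-G(b)-\frac n\sigma\left(\sqrt{1+|\Pi_iy_i|^2}-1\right).$$
Apart from its first term, $e_i$ is a function of the offset with negative definite Hessian. Its slope is bounded by $P$, and $a_i\cdot D_ye_i=1$. Write $\gamma_i=G'(m_i+b)$.

A feasible $(y,m)$ decomposes as $\xi+Y(a,0)$, where $Y=a\cdot y$ and $\xi$ lies in
$$\Xi=\Big\{(y,m)\,\Big|\,\sum_iy_i=0,\ \sum_im_i=0,\ a\cdot y=0\Big\}.$$
Raising $Y$ raises every $e_i$ by the same amount. Offsets and slopes depend only on $\xi$, so (2) induces a motion of $\xi$.

**Lemma 3** *For $\lambda\in S'$ and $b\in[0,1]$, the function $\sum_i\lambda_ie_i$ has negative definite Hessian on $\Xi$. It has a unique maximizer $\xi(\lambda,b)$ there, which is smooth in $(\lambda,b)$. At the maximizer,*
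$$\lambda_i\gamma_i=r_0,\qquad p_i=\frac{a_i+r}{r_0},\qquad r\cdot a_i=\lambda_i-\frac1n, \tag{5}$$
*where $r=(n-1)\sum_j\lambda_ja_j$, and $r_0=r_0(\lambda,b)>0$ is strictly decreasing in $b$. Given $b$, the offset of any one trader at $\xi(\lambda,b)$ determines $\lambda$.*

**Proof.** A null vector of the Hessian has $m=0$ and $y_i=t_ia_i$. Feasibility makes the $t_i$ equal, and $a\cdot y=0$ makes them zero.

We construct a critical point. The last identity in (5) is a direct computation. As $r_0$ runs through $(\sigma\max_j\lambda_j,\ \min_j\lambda_j)$, the sum $\sum_j(G')^{-1}(r_0/\lambda_j)$ decreases strictly from $+\infty$ to $-\infty$. Choose $r_0$ so that the sum is $nb$, and put $m_j=(G')^{-1}(r_0/\lambda_j)-b$. Then $\sum_jm_j=0$, and $r_0$ is strictly decreasing in $b$.

Next we solve $\lambda_iD_ye_i=a_i+r$. The component along $a_i$ holds by the last identity in (5). The orthogonal component determines $\Pi_iy_i$, because $|r|<n<\lambda_in/\sigma$. Since the $a_i$ span $R^{n-1}$, we can add a multiple of $a_i$ to each $y_i$ to obtain $\sum_iy_i=0$. Adding a multiple of $a$ then gives $a\cdot y=0$.

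At this point the gradient of $\sum_i\lambda_ie_i$ is $(a_i+r,r_0)_i$, which is orthogonal to $\Xi$. So the point is the unique maximizer, and it is smooth by the implicit function theorem.

Finally, $\phi_i$ determines $\gamma_i$ and $D_ye_i=(a_i+r)/\lambda_i$. Taking the inner product with $a_j$ for $j\neq i$ gives
$$\frac{\lambda_j}{\lambda_i}=a_j\cdot D_ye_i+\frac1{(n-1)\lambda_i}.$$
Suppose that $\lambda$ and $\tilde\lambda$ give the same $\phi_i$ and that $\tilde\lambda_i>\lambda_i$. For every $j\ne i$, the number $\gamma_j=\gamma_i\lambda_i/\lambda_j$ is then larger under $\tilde\lambda$, so $m_j$ is smaller. Since $m_i$ is unchanged, this contradicts $\sum_jm_j=0$. Hence $\tilde\lambda_i=\lambda_i$, and the display gives $\tilde\lambda=\lambda$. ■

Write $p_i(\lambda,b)$ for the slopes in (5). Put $\lambda^2(s,b)=s$, and define $\lambda=\lambda^1(s,b)$ by
$$s\ \propto\ \left(\frac{\lambda_i}{\sqrt{1+\theta^2|p_i(\lambda,b)|^2}}\right)_{i=1}^n. \tag{6}$$
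At $\theta=0$ this says $\lambda=s$. For small $\theta$, the implicit function theorem gives a smooth solution $\lambda^1:S\times[0,1]\to S'$, which tends uniformly to $s$ as $\theta\to0$. It is one-to-one in $s$, since (6) recovers $s$ from $\lambda$. Equation (6) is Yun's duality at the point $\xi(\lambda,b)$.

The next lemma shows that process $k$ is attracted to
$$\xi^k=\xi(\lambda^k(s,b),b).$$

**Lemma 4** *There is a closed ball $\Omega\subset\Xi$, centered at zero, such that the following holds for all small $\theta\ge0$, for $k=1,2$, and uniformly in $s\in S$ and $b\in[0,1]$. At $\xi^k$ the solution of (2) is $\dot y=a/r_0$, $\dot m=0$. There is a smooth function $\Lambda(\xi;s,b)$ such that, on $\Omega$,*
$$c|\xi-\xi^k|^2\le\Lambda\le C|\xi-\xi^k|^2,\qquad\dot\Lambda\le-c\Lambda\ \text{ along (2)}.$$
*On the boundary of $\Omega$ we have $\Lambda>1+\max_{s,b}\Lambda(0;s,b)$.*

**Proof.** At $\xi^k$, setting $\dot m=0$ gives $\dot y_i=a_i/r_0$ and $g_i=\lambda^k_i/r_0^2$, by (5). By the definition of $\lambda^k$, this solves (2). For small $\theta$ it is uniformly close to the solution of (3), so it is the solution of Lemma 2.

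Consider first $\theta=0$. Let $L(\xi)=\sum_is_ie_i-Y$. This is the function of Lemma 3 with $\lambda=s$, and its maximizer is $\xi^*=\xi(s,b)$. Under (3),
$$\dot e_i=\gamma_is_iw,\qquad\dot Y=\sum_ia_i\cdot p_i=\sum_i\frac1{\gamma_i}\equiv A\in(n,n/\sigma).$$
Put $v=\dot y-Aa$ and $\delta_i=s_i\gamma_i-1/A$. Then $w=A^2+|v|^2$. Expanding the squares shows that $\sum_is_i^2\gamma_i=1/A+\sum_i\delta_i^2/\gamma_i$. Therefore
$$\dot L=w\sum_is_i^2\gamma_i-A=\frac{|v|^2}A+w\sum_i\frac{\delta_i^2}{\gamma_i}\ \ge\ \frac\sigma n\left(|v|^2+|\delta|^2\right).$$
The gradient $DL$ is the projection on $\Xi$ of $\big((1/A+\delta_i)(p_i,1)\big)_i$. The projection of $\big((p_i,1)\big)_i$ is $(v,0)$. So $|DL|\le C(|v|+|\delta|)$, and hence $\dot L\ge c|DL|^2$.

Let $\Lambda_0=L(\xi^*)-L$. It is convex and has a nondegenerate minimum, so it tends to infinity with $|\xi|$, uniformly in $(s,b)$. Choose $\Omega$ so that every $\xi^*$ is in its interior and $\Lambda_0>2+\max_{s,b}\Lambda_0(0)$ on its boundary. On any fixed ball the Hessian of $L$ is uniformly negative definite. On such a ball, therefore, $\Lambda_0$ and $|DL|^2$ are both comparable to $|\xi-\xi^*|^2$.

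For $\theta>0$, put $\xi'=\xi-\xi^k+\xi^*$ and $\Lambda(\xi)=\Lambda_0(\xi')$. Let $Z_\theta$ be the velocity of $\xi$ under (2). The difference $Z_\theta(\xi)-Z_0(\xi')$ vanishes at $\xi^k$. As $\theta\to0$, its derivative tends to zero uniformly on $\Omega$, because $\xi^k\to\xi^*$ and the solution of (2) is smooth. Thus
$$\dot\Lambda\le D\Lambda_0(\xi')\cdot Z_0(\xi')+o(1)|\xi-\xi^k|^2\le-(c-o(1))|\xi-\xi^k|^2 .$$
All the claims follow for small $\theta$. ■

In a single stationary economy, process 1 settles at the same point as process 2 with the dual exponents. Two stationary economies are enough to separate the processes, except at equal weights.

**Lemma 5** *For all small $\theta>0$ the following holds. Let $F^1,F^2:\Delta\to\Delta$ be continuous with $F^1(\bar s)=F^2(\bar s)$, and let $\eta>0$. Then there are continuous maps $f^{(0)},f^{(1)}:S'\to R^n$, each with coordinates summing to zero, such that*
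$$\left|f_i^{(0)}(\lambda^k(s,0))+f_i^{(1)}(\lambda^k(s,1))-\left(F^k_i(s)-\tfrac1n\right)\right|<\eta$$
*for all $i$, all $s\in S$ and $k=1,2$.*

**Proof.** Write $\Phi_b=\lambda^1(\cdot,b)$. By (5), $|a_i+r|^2=2\lambda_i-\frac1n+|r|^2$. So (6) says that, for $\lambda=\Phi_b(s)$,
$$s_i^2=\varphi_b(\lambda_i),\qquad\varphi_b(t)=\frac{C_b\,t^2}{t+\Theta_b},\qquad\Theta_b=\frac12\left(\frac{r_0^2}{\theta^2}+|r|^2-\frac1n\right).$$
Here $C_b>0$ and $\Theta_b$ depend on $s$ but not on $i$. Since $r_0(s,0)>r_0(s,1)$ on the compact set $S$, we have $\Theta_0>\Theta_1>0$ for small $\theta$. Hence $\varphi_0$, $\varphi_1$ and $\varphi_0/\varphi_1$ are strictly increasing for $t>0$. In particular $\Phi_b(\bar s)=\bar s$.

We claim that
$$\max_i\Phi_1(s)_i>\max_i\Phi_0(s)_i\qquad\text{for }s\ne\bar s. \tag{7}$$
Let $\lambda=\Phi_0(s)$ and $\tilde\lambda=\Phi_1(s)$. An index $i$ with the largest $s_i$ also has the largest $\lambda_i$ and the largest $\tilde\lambda_i$. Suppose that $\tilde\lambda_i\le\lambda_i$. Then $\varphi_0(\lambda_i)=\varphi_1(\tilde\lambda_i)\le\varphi_1(\lambda_i)$. Since the ratio $\varphi_0/\varphi_1$ is increasing, we get
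$$\varphi_1(\tilde\lambda_j)=\varphi_0(\lambda_j)\le\varphi_1(\lambda_j)\quad\text{for every }j,$$
with strict inequality if $s_j<s_i$. This gives $\sum_j\tilde\lambda_j<\sum_j\lambda_j$, a contradiction. So (7) holds.

Now let $f,\tilde f$ range over the continuous real functions on $S'$. The pairs
$$\big(f\circ\Phi_0+\tilde f\circ\Phi_1,\ (f+\tilde f)|_S\big)$$
form a subspace of $C(S)\times C(S)$. Suppose that a pair of signed measures $(\alpha^1,\alpha^2)$ annihilates it. Then the images of $\alpha^1$ under $\Phi_0$ and under $\Phi_1$ both equal $-\alpha^2$. These maps are continuous and one-to-one, so the two images of the total variation $|\alpha^1|$ are also equal. Integrating $\max_i\lambda_i$ against them and using (7), we find that $\alpha^1$ is concentrated at $\bar s$. Then $\alpha^2=-\alpha^1$.

By the Hahn–Banach theorem, the closure of the subspace contains every pair of functions that agree at $\bar s$. Approximate each pair $(F_i^1-\frac1n,F_i^2-\frac1n)$ within $\eta/2$. Subtracting the averages over $i$ makes the coordinates sum to zero, and it at most doubles the error. ■

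### 2.2 Prescribed outcome maps

We now join the stationary economies into one economy and add the last good.

**Theorem 6** *Let $n\ge2$ and $\varepsilon>0$, and let $S_0\subset\Delta^\circ$ be compact. Let $F^1,F^2:\Delta\to\Delta$ be continuous with $F^1(\bar s)=F^2(\bar s)$. There are a smooth economy with $n$ traders and $n+1$ goods and a price vector $p^*\gg0$ with the following properties.*

*(a) We have $U_i(\omega_i)=0$. The utility vectors of the individually rational Pareto optima are exactly the points of $\Delta$, and $p^*$ supports all these optima. Utility is the equivalent variation at $p^*$: for $u\in[0,1]$,*
$$\min\{p^*\cdot x\,|\,U_i(x)\ge u\}-\min\{p^*\cdot x\,|\,U_i(x)\ge0\}=u .$$

*(b) For $s\in S_0$, at every strictly positive allocation that is not Pareto optimal, Program 1 generates the share ratios $s$. Program 2 generates share ratios within $\varepsilon$ of $s$.*

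*(c) For $s\in S_0$ and $k=1,2$, process $k$ converges to a Pareto optimum $x^k(s)$, and*
$$\left|U_i(x^k_i(s))-F^k_i(s)\right|<\varepsilon,\quad\text{all }i.$$

**Proof.** Assume $\varepsilon<1$ and put $\eta=\varepsilon/(20n)$. Replace $F^k$ by $(1-\frac\varepsilon2)F^k+\frac\varepsilon2\bar s$. Then $F_i^k\ge10\eta$, and it suffices to prove (c) with $\varepsilon/2$.

Choose $\sigma$ so that $S_0\subset S$. Next fix $\theta>0$ so small that Lemmas 2, 4 and 5 apply, and that slopes bounded by $P$ give strictly positive gradients and property (b). A large number $T$ will be chosen last. Constants will not depend on $T$ or $s$, and $o(1)$ refers to $T\to\infty$, uniformly in $s\in S$.

*Step 1. A schedule.* Take a smooth function $\hat b:R\to[0,1]$ of period one that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\frac34]$. Let $\beta_0,\beta_1$ be continuous probability densities supported in these two intervals, extended periodically. With the maps of Lemma 5 and an integer $J$, put
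$$b(\tau)=\hat b(J\tau),\qquad f(\tau,\lambda)=\beta_0(J\tau)f^{(0)}(\lambda)+\beta_1(J\tau)f^{(1)}(\lambda).$$
Over each period, the integral of $f(\tau,\lambda^k(s,b(\tau)))$ equals
$$\tfrac1J\left[f^{(0)}(\lambda^k(s,0))+f^{(1)}(\lambda^k(s,1))\right].$$
Also, $f$ is bounded independently of $J$. Fix $J$ so large that, for all $\tau\in[0,1]$, each coordinate of the integral over $[0,\tau]$ is within $2\eta$ of $\tau(F_i^k(s)-\frac1n)$.

By Lemma 3, the map $(\lambda,\tau)\mapsto\big(\phi_i(\xi(\lambda,b(\tau))),\tau\big)$ is continuous and one-to-one on the compact set $S'\times[0,1]$. So $f_i(\tau,\lambda)/\lambda_i$ is a continuous function on its image. By extension and smoothing, there is a smooth, compactly supported function $h_i(\phi_i,\tau)$ with $|\lambda_ih_i-f_i|\le\eta/2$ on that image.

Evaluate each $h_j$ at the offset given by $\xi(\lambda,b(\tau))$, and put
$$\tilde f_i(\tau,\lambda)=\lambda_ih_i-\frac1n\sum_j\lambda_jh_j.$$
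Since $\sum_jf_j=0$, we have $|\tilde f_i-f_i|\le\eta$. Hence
$$\left|\int_0^\tau\tilde f_i\big(\tau',\lambda^k(s,b(\tau'))\big)\,d\tau'-\tau\left(F^k_i(s)-\tfrac1n\right)\right|\le3\eta,\qquad0\le\tau\le1. \tag{8}$$

*Step 2. The utility functions.* Put $\kappa=T^{-2/3}$ and $N=\kappa T=T^{1/3}$. For a net trade $(y,z,m)$ of trader $i$ and a real number $t$, define
$$H_i(y,z,m;t)=e_i\big(y,m;b(t/T)\big)+\psi(\kappa z)\,h_i(\phi_i,t/T)-C_*\left(\sqrt{1+\kappa^2z^2}-1\right)-t .$$
Here $\psi$ is smooth and supported in $[-1,1]$, with $\psi(0)=0$ and $\psi'(0)=1$. We take $\sup|\psi|$ so small that the second term changes the gradient in $(y,m)$ by at most $\sigma/2$, and leaves the Hessian in $\phi_i$ uniformly negative definite on the support of $h_i$.

We then take $C_*$ so large that the Hessian in $(\phi_i,\kappa z)$ is negative definite on the compact support of $\psi h_i$. Outside that support the Hessian is block diagonal and negative definite. These choices do not depend on $T$.

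Thus $H_i(\cdot\,;t)$ is concave, and the null space of its Hessian is spanned by $(a_i,0,0)$. For large $T$ we have, everywhere,
$$a_i\cdot D_yH_i=1,\qquad\tfrac\sigma2\le\partial_mH_i\le2,\qquad|\partial_zH_i|\le C\kappa,\qquad-\tfrac32\le\partial_tH_i\le-\tfrac12. \tag{9}$$
Since $|D_yH_i|\le\sqrt n+n/\sigma+1$, the slope of $H_i$ is bounded by $P$.

The function $H_i$ will govern preferences during the exchange. Near the Pareto optima they will be governed by
$$B_i(y,z,m)=\frac1n+\frac{m+z}N-\frac{Q_i}{TN},\qquad Q_i=\sqrt{1+|y-2Ta_i|^2+z^2}-1\ge0 .$$
The function $B_i$ is concave, and the null space of its Hessian is spanned by $(0,0,1)$. Its slope is bounded by $2$.

Let $\chi$ be a smooth function from $R$ onto $R$ with $\chi'>0$ and
$$\chi(0)=0,\qquad\chi(\eta)=T,\qquad\chi(1)=T+1 .$$
Define $U_i$, as a function of the net trade, to be the solution $u$ of
$$M\big(H_i(y,z,m;\chi(u)),\ B_i(y,z,m)-u\big)=0 . \tag{10}$$
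The left side has a negative derivative in $u$ and runs from $+\infty$ to $-\infty$. So $U_i$ is well defined and smooth. Since $M\le\min$, we have $U_i\le B_i$.

The gradient of $U_i$ is a positive multiple of $M_1DH_i+M_2DB_i$. Its slope is therefore a convex combination of the slopes of $H_i$ and $B_i$, and it is bounded by $P$. This gives $DU_i\gg0$ and (b). It also shows that, everywhere,
$$a_i\cdot p_i^y\ge-1/T, \tag{11}$$
where $p_i^y$ is the $y$ part of the slope.

On the tangent plane of an indifference surface, $D^2U_i$ is at most a positive multiple of $M_1D^2H_i+M_2D^2B_i$. If $M_1,M_2>0$, this form is negative definite. If one of them is zero, its null space is spanned by $(a_i,0,0)$ or by $(0,0,1)$, and that vector is not tangent to the indifference surface. So $D^2U_i$ is negative definite on the tangent plane.

Call trader $i$ *held* when $B_i-U_i\ge\eta$, and write $t_i=\chi(U_i)$. By the properties of $M$, a held trader satisfies $H_i(\cdot\,;t_i)=0$ and has the slope of $H_i(\cdot\,;t_i)$. At the zero net trade, $H_i(0;0)=0$ and $B_i=\frac1n-o(1)>\eta$. So $U_i=0$ there, and everyone is held at the start.

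*Step 3. The Pareto optima.* At a feasible allocation,
$$\sum_iU_i\le\sum_iB_i=1-\frac1{TN}\sum_iQ_i\le1. \tag{12}$$
Individual rationality implies $B_i\ge0$ for all $i$. By (12) this bounds the $(y_i,z_i)$. It then bounds each $m_i$ from below, and hence from above because $\sum_im_i=0$. Take every $\omega_i$ to be a multiple of $(1,\cdots,1)$ so large that all individually rational net trades give strictly positive bundles. The economy is then smooth.

For $u\in\Delta$, consider the feasible allocation
$$y_i=2Ta_i,\qquad z_i=0,\qquad m_i=N\left(u_i-\tfrac1n\right).$$
There $B_i=u_i$ and $H_i(\cdot\,;\chi(u_i))\ge2T-N-(T+1)\ge\eta$. Hence $U_i=u_i$, and $DU_i=DB_i=p^*$, where $p^*$ is defined by $p^*\cdot(y,z,\theta m)=(m+z)/N$. Together with (12), this shows that the individually rational Pareto optima are exactly these allocations.

Everywhere we have $U_i(x)\le\frac1n+p^*\cdot(x-\omega_i)$, with equality at these optima. This proves (a). By Lemma 2 and Section 1.1, each process converges to one of these optima.

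*Step 4. The long phase.* Fix $k$ and $s\in S$, and follow (2). Let the long phase last until some $t_i$ reaches $T$ or some $B_i-U_i$ falls to $\eta$. During this phase everyone is held and $U_i\le\eta$. By (4) and (9),
$$\dot Y=\sum_i\nu_i/\partial_mH_i$$
lies between two positive constants. We may therefore use $Y$ as the independent variable. Put $\tau=Y/T$.

Consider the initial part of the phase on which $Y\le2T$ and $\xi\in\Omega$. There $|dz_i/dY|\le C\kappa$, so $|z_i|\le CN$ and $\kappa z_i=o(1)$. The equation $H_i=0$ then gives
$$t_i=n\,a_i\cdot y_i+O(1)=Y+O(1). \tag{13}$$
Consequently the slopes differ by $o(1)$ from those of the stationary economy $b(\tau)$ at $\xi$. Also $db/dY=O(1/T)$. By Lemma 4, the function $\Lambda=\Lambda(\xi;s,b(\tau))$ satisfies $d\Lambda/dY\le-c\Lambda+o(1)$. Therefore
$$\Lambda\le e^{-cY}\Lambda(0;s,b(0))+o(1).$$
It follows that $\xi$ does not reach the boundary of $\Omega$. By (13), $Y\le T+O(1)<2T$. So these estimates hold throughout the phase, and the phase ends in finite time. Moreover,
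$$|\xi-\xi^k|\le\delta(Y)\equiv Ce^{-cY}+o(1),$$
where $\xi^k$ is taken at $b(\tau)$.

The $z$ part of trader $i$'s slope is $\kappa\big(h_i(\phi_i,\tau)/\gamma_i+o(1)\big)$. At $\xi^k$ in the stationary economy, Lemmas 3 and 4 give
$$\nu_i=1,\qquad\dot Y=1/r_0,\qquad\gamma_i=r_0/\lambda_i^k.$$
Substituting in the formula for $\dot z_i$ in (2), we obtain
$$\frac{dz_i}{dY}=\kappa\Big(\tilde f_i\big(\tau,\lambda^k(s,b(\tau))\big)+O(\delta(Y))+o(1)\Big).$$
Integrate this and divide by $N=\kappa T$. The error terms contribute $o(1)$. Since $m_i=O(1)$ and $Q_i=O(T)$, we have $B_i=\frac1n+z_i/N+o(1)$. Since $\tau\le1+o(1)$, inequality (8) gives
$$B_i\ge\frac{1-\tau}n+\tau F_i^k(s)-3\eta-o(1)\ge6\eta .$$
As $U_i\le\eta$, the gap $B_i-U_i$ does not fall to $\eta$. So the phase ends because some $t_i$ reaches $T$. At that moment $\tau=1+o(1)$ by (13), every trader is held, and
$$t_i\ge T-O(1),\qquad B_i\ge F_i^k(s)-3\eta-o(1),\quad\text{all }i. \tag{14}$$

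*Step 5. The short phase.* Fix a trader $i$ and continue for as long as he is held, whether or not the others are. By (9), $a_i\cdot p_i^y\ge\frac12$. With (4) and (11) this gives
$$|\dot q|\ge a\cdot\dot y=\sum_j\nu_j\,a_j\cdot p_j^y\ge\frac14-\frac{2n}T\ge\frac15 .$$
By (4), $g_i\ge s_i/200$. Differentiating $H_i(\cdot\,;t_i)=0$ and using (9), we get $\dot t_i\ge\sigma g_i/3\ge c$.

However, $U_i\le1$ by (12) and individual rationality, so $t_i\le T+1$. In view of (14), the gap $B_i-U_i$ must fall to $\eta$ within a time $O(1)$. Velocities are bounded and $|DB_i|=O(1/N)$, so $B_i$ changes by $o(1)$ in that time. When the gap reaches $\eta$, and $T$ is large, we therefore have
$$U_i=B_i-\eta\ge F_i^k(s)-5\eta .$$
Utilities never fall, so the inequality $U_i\ge F_i^k(s)-5\eta$ holds in the limit, for every $i$. The limit utilities sum to one, and so do the $F_i^k(s)$. Each error is therefore at most $5n\eta<\varepsilon/2$. ■

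## 3 Applications and Examples

In this section, a trader's *part of the total gain* is his equivalent variation at the prices $p^*$ of Theorem 6(a), divided by the sum over traders.

### 3.1 Equity and duality

Take $F^1=F^2\equiv(1,0,\cdots,0)$. Trader 1 then receives more than $1-\varepsilon$ of the total gain, under either program and for every weight vector in $S_0$. We may include $\bar s$ in $S_0$, which covers the equal division process of Section 3.1.1 of [17]. Since the traders can be relabeled, no vector of positive weights guarantees any trader a positive part of the total gain across smooth economies.

Other choices of $F^k$ give any strict ranking, by a given trader, of any finite set of weight vectors in $\Delta^\circ$. The reversal described in the introduction is one instance.

Dual weights can also lead to opposite ends of the set of individually rational optima.

**Corollary 7** *Let $\lambda\in\Delta^\circ$ with $\lambda\ne\bar s$, and let $\varepsilon>0$. There are a smooth economy with $n+1$ goods, satisfying Theorem 6(a), and weights $s\in\Delta^\circ$ with the following properties. Process 1 with $s$ and process 2 with $\lambda$ leave the endowment in the same direction. Their share ratios always differ by less than $\varepsilon$. The first gives more than $1-\varepsilon$ of the total gain to trader 1, and the second gives more than $1-\varepsilon$ to trader 2.*

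**Proof.** Let $S_0\subset\Delta^\circ$ be a closed ball around $\lambda$ that excludes $\bar s$. On $S_0$, let $F^1$ and $F^2$ equal the first and second vertices of $\Delta$. Extend them continuously so that they agree at $\bar s$. Apply Theorem 6 with an accuracy that is small relative to $\varepsilon$ and to the radius of $S_0$.

Let $s$ be the share ratios that Program 2 generates at the endowment. By (b), $s\in S_0$. By Lemma 1, the initial directions coincide. The remaining claims follow from (b) and (c). ■

### 3.2 The MDP process

Let $\pi_i$ be trader $i$'s vector of marginal rates of substitution for the last good, and let $q_i$ be his net trade in the other goods. With a common speed of adjustment, the MDP exchange process sets
$$\dot q_i=\pi_i-\frac1n\sum_j\pi_j.$$
It transfers the last good so that trader $i$'s gain, measured in that good, is the fraction $s_i$ of the aggregate gain. If utilities are quasi-linear in the last good, the total gain is divided in the ratios $s$ as well. With income effects, every continuous rule of division can be approximated.

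**Corollary 8** *Let $F:\Delta\to\Delta$ be continuous, let $S_0\subset\Delta^\circ$ be compact, and let $\varepsilon>0$. There is a smooth economy with $n+1$ goods, satisfying Theorem 6(a), in which this process converges for every $s\in S_0$ to a Pareto optimum with $|U_i-F_i(s)|<\varepsilon$, all $i$.*

**Proof.** Define $m_i$ as the net trade in the last good plus $P+1$ times the sum of the coordinates of $q_i$. A utility with slope $p_i$ in the coordinates $(q_i,m_i)$ has $\pi_i=p_i+(P+1)(1,\cdots,1)$. This is strictly positive when $|p_i|\le P$. In these coordinates the MDP process is exactly (3).

Inequality (4) and Lemma 4 hold at $\theta=0$, with $\lambda^k(s,b)=s$. In place of the maps of Lemma 5, take $f^{(0)}=F-\bar s$ and $f^{(1)}=0$. The five steps of the proof of Theorem 6 then apply, with $p^*$ again the price vector that gives a net trade the value $(m+z)/N$. ■

### 3.3 Two traders

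For $n=2$, Theorem 6 can be improved neither in its condition at equal weights nor in its number of goods.

**Theorem 9** *Consider a smooth economy with two traders. Both processes converge to Pareto optima, and they coincide when $s=\bar s$. If there are only two goods, then under either process each trader's final utility is nondecreasing in his own weight.*

**Proof.** Let $\alpha=V_1\cdot V_2\in(0,1]$ and $\mu=(s_1+\alpha s_2,\ s_2+\alpha s_1)$. The direction (1) has
$$V_i\cdot d_i=s_i(1-\alpha^2)/2,$$
and it vanishes when $V_1=V_2$. So it is a smooth field representing process 1.

By Lemma 1, the dual exponents have the ratio $t(t+\alpha)/(1+\alpha t)$, where $t=s_1/s_2$. This function of $t$ has a positive derivative, maps $(0,\infty)$ onto itself, and fixes $t=1$. Hence process 2 is also represented by a smooth field, and the two fields agree at $\bar s$. Both processes converge by Section 1.1. Under either program, trader 1's share ratio at a given non-optimal allocation is strictly increasing in his weight.

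Now let $l=2$. If the endowment is optimal, nothing moves. Otherwise label the goods so that trader 1 has the higher marginal rate of substitution for good 1 at the endowment. This remains true along each path, because a path does not reach a zero of its field in finite time. So trader 1 buys good 1 throughout, and the path of his bundle is a graph over his holding of good 1.

If he pays the price $\pi$, the ratio of his gain to trader 2's is
$$\frac{V_1^1-\pi V_1^2}{\pi V_2^2-V_2^1},$$
which is strictly decreasing in $\pi$. A larger weight thus means a lower price at each allocation. By comparison of scalar differential equations, the graph for the larger weight lies weakly above the other on their common domain.

Let $x$ and $x'$ be the limits for the smaller and the larger weight. Suppose first that trader 1 holds at least as much of good 1 at $x'$ as at $x$. Then the path to $x'$, including its limit, contains a point where he has the same amount of good 1 as at $x$ and at least as much of good 2. Hence $U_1(x_1')\ge U_1(x_1)$.

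In the other case, the path to $x$ contains a point where trader 2 has the same amount of good 1 as at $x'$ and at least as much of good 2. Hence $U_2(x_2)\ge U_2(x_2')$. Since $x'$ is Pareto optimal, it follows again that $U_1(x_1')\ge U_1(x_1)$. The argument for trader 2 is symmetric. ■

For $n\ge3$ we have not determined whether fewer than $n+1$ goods suffice, or whether the condition at $\bar s$ can be dropped. Theorem 6 is an approximation theorem on compact sets of positive weights, and we do not claim exact realization. In our economies the gains from trade are also small relative to the volume of trade, so assumptions that bound this ratio or the size of income effects may restrict the outcome maps.
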